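# Soft-Count Recursive Estimation of Hidden Markov Models Can Fail for Every Fixed Smoothing Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line estimators of a hidden Markov model (HMM) that replace the unobserved state and transition counts by posterior probabilities computed with a fixed smoothing lag. They include the sequential EM algorithm of Krishnamurthy and Moore (1993), whose convergence has remained an open question. The true parameter is an exact equilibrium of these recursions. We show that this equilibrium can be unstable. For every lag there is an open set of rapidly mixing three-state chains in Gaussian noise on which sequential EM converges to the true parameter with probability zero. For finite outputs, every positive lag, and three or more states, the same failure occurs for all positive definite gains at once. We also show that the lag needed to guarantee local convergence has order $\log(1/\lambda)$, where $\lambda$ is the smallest fraction of the complete-data information that is observed.

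## I. Introduction

Reinforcement learning with incomplete observations needs a model of the hidden state that can be updated as data arrive. Yoon, Lee and Hovakimyan [1] view a partially observable Markov decision process (POMDP) under a fixed behavior policy as an HMM, and run two kinds of recursion on one filter. The first is recursive maximum likelihood [2]–[4], which propagates the derivative of the filter. The second replaces the unobserved transition counts by posterior probabilities, or *soft counts*. Both are analyzed by averaging over the chain formed by the state, the output, the filter and its derivative.

The derivative is the expensive part. With $N$ states it costs $O(N^4)$ operations per sample, against $O(N^2)$ for the filter. It is therefore attractive to learn the whole model from soft counts. Holst and Lindgren [5] did so with filtered counts, and Krishnamurthy and Moore [6] with fixed-lag and sawtooth-lag smoothed counts. The same updates result from truncated backpropagation through the filter. The zero-lag update is also the large-particle limit of the gradient commonly used in variational sequential Monte Carlo [7].

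These recursions have no bias at the true parameter and perform well in simulations. To our knowledge, their local convergence has been neither proved nor refuted; see [8]–[10] for accounts of the methods. Existing theorems use the gradient of a likelihood [2]–[4], [8], let the window grow [11]–[13], or keep the relative truncation error small [14]. The closest negative results concern linear systems. Ljung, Söderström and Gustavsson [15] showed that extended least squares can fail, and Tallec and Ollivier [16] built a system on which truncated backpropagation diverges.

We settle the question by keeping both recursions of [1] in the analysis, although only one is run. The Jacobian of the soft-count dynamics is minus the cross-covariance of the two updates, as in the theory of pseudo-linear regression [15]. We show that this matrix can destabilize the true parameter in ordinary, fully parametrized HMMs, whatever the lag. Its determinant can even be negative, in which case no positive definite gain restores stability.

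Section II describes the model. Section III presents the algorithm and the results. Section IV gives an example, and Section V concludes.

## II. An HMM Estimated from Soft Counts

### A. HMM on a finite state set

The state $s_t\in\{1,\dots,N\}$ is a stationary Markov chain whose transition matrix $P$ has positive entries. We consider two classes of outputs, with all parameters unknown.

- **(G)** $y_t=q(s_t)+\sigma\times{}$standard Gaussian white noise, and $\theta=(P,q,\sigma)$.
- **(F)** $y_t\in\{1,\dots,N\}$ with $\Pr(y_t=y\mid s_t=i)=O_{iy}>0$, and $\theta=(P,O)$.

The parameter set $\Theta$ is open in an affine space, which carries the Euclidean inner product. The data are generated by $\theta^*$, and $E=E_{\theta^*}$.

Let $B_y$ be the diagonal matrix of the output densities $B_y(i)$, and put $A_y=PB_y$. The filter $p_t(\theta)$ is the row vector $\Pr_\theta(s_t=\cdot\mid y_{\le t})$. The observed and complete-data scores are

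$$S_t=\nabla_\theta\log(p_{t-1}A_{y_t}\mathbf 1),\qquad \psi_t=\nabla_\theta\log\big(P_{s_{t-1}s_t}B_{y_t}(s_t)\big).$$

At $\theta^*$, put $\mathcal I=E[S_0S_0^\top]$ and $\mathcal I_c=E[\psi_0\psi_0^\top]$. Let $\lambda$ be the smallest eigenvalue of $\mathcal I_c^{-1}\mathcal I$, and let $p_*$ be the smallest entry of $P$.

### B. Soft counts and the score

For $k\ge0$ define

$$D_k=E_\theta[\psi_{-k}\mid y_{\le0}]-E_\theta[\psi_{-k}\mid y_{\le-1}].$$

Write $D_k[v]=v^\top D_k$, and let a dot denote differentiation along $v$. Then

$$D_k[v]=\frac{p_{-k-1}\dot A_{y_{-k}}A_{y_{-k+1}}\cdots A_{y_0}\mathbf 1}{p_{-k-1}A_{y_{-k}}\cdots A_{y_0}\mathbf 1}-\frac{p_{-k-1}\dot A_{y_{-k}}A_{y_{-k+1}}\cdots A_{y_{-1}}\mathbf 1}{p_{-k-1}A_{y_{-k}}\cdots A_{y_{-1}}\mathbf 1},\tag{1}$$

where the second term is absent for $k=0$. Thus $D_k$ is the derivative of $\log(p_{-1}A_{y_0}\mathbf 1)$ when the parameter is changed at time $-k$ only.

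**Lemma 1.**

(a) $S:=S_0$ and $D_k$ are smooth in $\theta$, and $S=\sum_{k\ge0}D_k$. On compact parameter sets, every $C^j$ norm of $D_k$ decays geometrically in $k$, in every moment. The matrices $\mathcal I$ and $E[D_kS^\top]$ are continuous in $\theta^*$.

(b) At $\theta^*$, $\|D_k[v]\|_2\le p_*^{-1}(1-p_*)^{k-1}\|\psi_0[v]\|_2$ for $k\ge1$.

(c) In class (F), $S$ and $D_k$ are smooth in $\theta$ uniformly in the output sequence, and are continuous in that sequence. These facts, and $S=\sum_kD_k$, extend to matrices $O$ with zero entries but no zero column.

The proof is in Appendix A.

## III. Stability of the Soft-Count Algorithm

Fix a block length $K\ge1$ and a lag $L\ge0$.

**Algorithm 1: Soft-count estimation**

Initialize $\theta_{n_0}$, a belief $\hat p_{n_0}$ and a gain statistic $R_{n_0}$. For $n\ge n_0$, repeat:

1. Using $\theta_n$, the prior $\hat p_n$ on $s_{nK}$ and the window $y_{nK+1},\dots,y_{nK+K+L}$, compute the posterior law of $(s_{t-1},s_t)$ for $nK<t\le nK+K$. These are the soft counts.
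2. Let $\hat U_n$ be the average over these $t$ of the posterior mean of $\psi_t$.
3. Update
$$\theta_{n+1}=\theta_n+\epsilon_nG(\theta_n,R_n)\hat U_n,\qquad R_{n+1}=R_n+\epsilon_n(\hat\Psi_n-R_n).$$
4. Obtain $\hat p_{n+1}$ from $\hat p_n$ by $K$ filter steps with parameter $\theta_n$.

Let $U_n(\theta)$ and $\Psi_n(\theta)$ be the stationary versions of $\hat U_n$ and $\hat\Psi_n$, computed from $\theta$ and $p_{nK}(\theta)$. Put $R^*=E\Psi_0(\theta^*)$.

**Assumption 1.** The step size is $\epsilon_n=\epsilon n^{-\nu}\le1$, with $\epsilon>0$ and $0<\nu\le1$. The statistic $\hat\Psi_n$ is a fixed polynomial in the soft counts and the outputs of the window, with coefficients smooth in $\theta_n$. The gain $G$ is smooth near $(\theta^*,R^*)$, and $G^*=G(\theta^*,R^*)$ is symmetric positive definite.

**Assumption 2.** A safeguard, such as projection or resetting, keeps $\theta_n$ in $\Theta$. It depends only on the data already read. It is inactive when the current and proposed values both lie in a fixed neighborhood of $\theta^*$.

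Sequential EM [6] has $G^*=\mathcal I_c^{-1}$, with $K=1$ for a fixed lag and $K>1$ for a sawtooth lag. Filtered counts [5] correspond to $(K,L)=(1,0)$. Truncated backpropagation corresponds to $L=0$.

**Proposition 1 (Main result).** *Under Assumptions 1 and 2, the following statements hold for every $K\ge1$ and $L\ge0$.*

*(i) For each $\kappa\ge1$ there is a nonempty open set of three-state models of class (G), with $p_*>1/6$ and $\lambda>e^{-C(K+L)}$, on which*

$$\Pr(\theta_n\to\theta^*)=0\tag{2}$$

*for every initialization and every gain such that $G^*$ has condition number at most $\kappa$. Here $C$ depends only on $\kappa$. If $\kappa$ exceeds an absolute constant, these gains include that of sequential EM.*

*(ii) If $K+L\ge2$ and $N\ge3$, there is a nonempty open set of $N$-state models of class (F), with $\lambda>0$, on which (2) holds for every initialization and every gain.*

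*(iii) In either class, suppose that $(1-p_*)^L<p_*^2\sqrt\lambda$. Then the algorithm is locally convergent: $\Pr(\theta_n\to\theta^*)\to1$ as $n_0\to\infty$, uniformly over initial beliefs and over $(\theta_{n_0},R_{n_0})$ in a neighborhood of $(\theta^*,R^*)$.*

**Remark 1.** Consider fixed-lag sequential EM on the three-state Gaussian models with $p_*>1/6$ and $\lambda\ge\lambda_0$. By (i) and (iii), the smallest lag that is locally convergent on all of them is $\Theta(\log(1/\lambda_0))$ as $\lambda_0\to0$. A safe lag therefore cannot be chosen from the mixing rate alone.

**Remark 2.** The proof of (2) applies equally to each relabeling of $\theta^*$. It also allows an additional non-anticipating error in step 3 that is $o(\epsilon_n^{3/2})$ on the event of convergence. Implementations that agree with Algorithm 1 up to second order in the step size are thus covered.

### A. Mean dynamics of the soft counts

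Define

$$w_k=\min\Big\{1,\frac{(K+L-k)^+}{K}\Big\},\qquad S^w=\sum_{k\ge0}w_kD_k,\qquad J=E[S^wS^\top],$$

with the scores evaluated at $\theta^*$.

**Proposition 2.** *The mean field $h(\theta)=EU_0(\theta)$ satisfies $h(\theta^*)=0$ and $\nabla h(\theta^*)=-J$. If $G^*J$ has an eigenvalue with negative real part, then (2) holds. If all its eigenvalues have positive real part, the algorithm is locally convergent.*

*Proof.* For every $\theta$ and every past $y_{\le0}$, the variable $U_0(\theta)$ has mean zero under the conditional density $p_0A_{y_1}\cdots A_{y_{K+L}}\mathbf 1$. The logarithmic derivative of this density is $\sum_{t=1}^{K+L}S_t$. Hence $h(\theta^*)=0$, and differentiation gives

$$\nabla h(\theta^*)=-E\Big[U_0\sum_{t=1}^{K+L}S_t^\top\Big].$$

Each $E[\psi_t\mid y_{\le K+L}]$ is the sum of the martingale differences $D_k$ shifted to time $t+k$, for $0\le k\le K+L-t$. A given $k$ occurs for $Kw_k$ values of $t\in\{1,\dots,K\}$. By orthogonality,

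$$\sum_{t=1}^{K+L}E[U_0S_t^\top]=J,\qquad E[U_0S_t^\top]=0\ \text{ for all other }t.\tag{3}$$

The statements about the iterates are proved in Appendix B. ∎

*Proof of Proposition 1(iii).* Since $w_k=1$ for $k\le L$, Lemma 1(b) gives
$$\|(S-S^w)[v]\|_2\le p_*^{-2}(1-p_*)^L\|\psi_0[v]\|_2<\|S[v]\|_2\qquad(v\neq0).$$
Hence $v^\top Jv>0$. The matrix $G^*J$ is similar to $(G^*)^{1/2}J(G^*)^{1/2}$, whose symmetric part is positive definite, so Proposition 2 applies. ∎

### B. A Markov chain in Gaussian noise

**Proposition 3.** *For each $K,L,\kappa$ there are $\mu>0$ and a three-state model of class (G), with $\sigma=1$, $p_*>1/6$ and $\lambda>e^{-C(K+L)}$, such that $\det(J+\mu G^{-1})<0$ whenever $\mathbf I\preceq G\preceq\kappa\mathbf I$.*

This implies Proposition 1(i). The inequalities persist in a neighborhood by Lemma 1 and compactness of the set of gains. They force a negative real eigenvalue of $GJ$, and this property is unaffected by rescaling $G$. Finally, $\mathcal I_c$ is bounded above and below by absolute constants when $p_*>1/6$ and $1/2<\sigma<2$.

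*Proof.* **Step 1: the model.** Put $z=(1,0,-1)^\top$ and $r=(1,-2,1)^\top$. The vectors $c_1=\sqrt{3/2}\,z$ and $c_2=r/\sqrt2$ are orthonormal for $\langle f,g\rangle=f^\top g/3$. Take

$$P=\tfrac13\mathbf 1\mathbf 1^\top+\alpha rz^\top-\beta zr^\top,\qquad q=\delta c_1,\qquad\sigma=1.\tag{4}$$

The stationary law is uniform. With $\varrho=12\alpha\beta$,

$$Pc_1=\sqrt{12}\,\alpha c_2,\qquad P^\top c_1=-\sqrt{12}\,\beta c_2,\qquad P^2=-\varrho\mathbf I\ \text{ on }\mathbf 1^\perp.\tag{5}$$

Fix $\varrho=1/36$ and set

$$\Delta=(1-\varrho^2)\sum_{j\ge0}\varrho^{2j}(1-w_{2j+1}),\qquad \beta/\alpha=1-\Delta/2,\qquad\alpha>0.$$

Then $(1-\varrho^2)\varrho^{K+L}\le\Delta\le1$ and $\beta<\alpha<1/12$, so $p_*>1/6$. All constants below are independent of $K$ and $L$.

**Step 2: expansion in $\delta$.** At $\delta=0$ the posterior equals the prior. The $\delta$-derivative of the posterior mean of a function $f$ of the states, given $y_{\le t}$, is $\sum_{u\le t}\operatorname{Cov}(f,c_1(s_u))y_u$. By Lemma 1(a), the following expansions hold in mean square.

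- For a common shift of the levels, $S^w[v]=y_0+O(\delta)$. For the direction of $\sigma$, $S^w[v]=y_0^2-1+O(\delta)$.
- For a change of levels $v\perp\mathbf 1$, we have $\psi_t[v]=v(s_t)(y_t-q(s_t))$, and
$$S^w[v]=\delta\langle v,c_1\rangle(y_0^2-1)+\delta\sum_{k\ge1}\big\langle v,((P^\top)^k+w_kP^k)c_1\big\rangle y_0y_{-k}+O(\delta^2).$$
- For a change of $P$, the variable $\psi_0[v]$ is uncorrelated with earlier states. Hence $S^w[v]$ is a bounded multiple of $\delta y_0$, plus $O(\delta^2)$.

The same formulas with $w\equiv1$ hold for $S$. Within these errors, the $y_t$ may be replaced by independent standard normal variables.

Use the basis just listed, with $c_1,c_2$ as the centered level directions. In $J+\delta^2\mu_0G^{-1}$, where $0<\mu_0\le1$, divide the last eight rows and columns by $\delta$. Taking the Schur complement of the first block removes the components along $y_0$ and $y_0^2-1$. Therefore

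$$\delta^{-16}\det(J+\delta^2\mu_0G^{-1})=C_0\det\big(\operatorname{diag}(M,0_{6\times6})+\mu_0\hat G\big)+O(\delta).\tag{6}$$

Here $C_0>0$ is absolute, $\hat G$ is the restriction of the form $G^{-1}$ to the last eight directions, and

$$M_{ij}=\sum_{k\ge1}\big\langle c_i,((P^\top)^k+w_kP^k)c_1\big\rangle\big\langle c_j,((P^\top)^k+P^k)c_1\big\rangle.$$

By (5), even $k$ contribute only to $M_{11}$ and odd $k$ only to $M_{22}$. Thus $M$ is diagonal, $M_{11}\ge2\varrho^2$, and

$$M_{22}=12(\alpha-\beta)\sum_{j\ge0}\varrho^{2j}(\alpha w_{2j+1}-\beta).\tag{7}$$

Our choice of $\beta/\alpha$ gives $M_{22}=-3\alpha^2\Delta^2/(1-\varrho^2)$.

The determinant on the right of (6) equals $\mu_0^6(M_{11}M_{22}+O(\mu_0))$, times a factor between two positive constants depending on $\kappa$. Choose $\mu_0=c\Delta^2$ and then $\delta=c'\Delta^{14}$, with small constants $c,c'>0$. This makes (6) negative for all admissible $G$.

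**Step 3: the information.** Let $f(y_{-1},y_0)$ be a polynomial. Differentiating $E_\theta[f\mid y_{\le-m}]$ and letting $m\to\infty$ gives $\partial_vE_\theta f=\sum_{t\le0}E[fS_t[v]]$. By geometric mixing,

$$|\partial_vE_\theta f|\le C\|f\|_2\|S[v]\|_2.\tag{8}$$

For a polynomial $g$, put $\tilde g=e^{-\partial^2/2}g$. If $\pi$ denotes the stationary law, then

$$\partial_vE_\theta\tilde g(y_0)=\sum_i\Big(\dot\pi_ig(q_i)+\tfrac13\dot q_ig'(q_i)+\tfrac13\dot\sigma g''(q_i)\Big).$$

The choice $g(x)=\prod_i(x-q_i)^2$ in (8) gives $|\dot\sigma|\le C\delta^{-4}\|S[v]\|_2$. Hermite interpolation polynomials at $q_1,q_2,q_3$, whose coefficients are $O(\delta^{-5})$, then bound $\dot q$ and $\dot\pi$. Finally, $f=\tilde g_i(y_{-1})\tilde g_j(y_0)$, with Lagrange polynomials $g_i$, bounds the derivative of $\pi_iP_{ij}$.

Each stage loses a fixed power of $\delta$, so $|v|\le C\delta^{-C}\|S[v]\|_2$. The lower bound on $\Delta$ now gives the bound on $\lambda$. ∎

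### C. Finite outputs and arbitrary gains

**Proposition 4.** *If $K+L\ge2$ and $N\ge3$, some $N$-state model of class (F) has $\det J<0$.*

This implies Proposition 1(ii). The condition is open, and $\det(G^*J)<0$ forces a negative real eigenvalue. Also $\lambda>0$, since $S[v]=0$ would imply $Jv=0$.

We construct a model at which $S$ vanishes in three directions while $S^w$ does not. On passing through this model, three columns of $J$ change sign.

*Proof.* Extend $z$ and $r$ by zeros to $\mathbb R^N$, and let $e_i$ be the coordinate vectors. Take

$$P=(1-\tau)\operatorname{diag}(\bar P,\mathbf I_{N-3})+\frac\tau N\mathbf 1\mathbf 1^\top+\eta rr^\top,\qquad \bar P=\frac16\begin{pmatrix}3&2&1\\2&2&2\\1&2&3\end{pmatrix}.$$

Let $O_{ij}=\delta$ for distinct $i,j\le3$, and let the other off-diagonal entries of $O$ be zero. By Lemma 1(c), it suffices to find $\det J<0$ in this family and then perturb $O$. We shall prove that, for small fixed $\tau>0$ and $l=\max(L,1)$,

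$$\lim_{\delta\downarrow0}\lim_{\eta\to0}\frac{\det J}{\eta^3\delta^{3l}}\quad\text{exists and is nonzero.}\tag{9}$$

A suitable sign of $\eta$ then gives the result.

The matrix $P$ is symmetric. At $\eta=0$ its kernel is spanned by $r$, and $P_{ij}=m_0+m_1z_iz_j$ for $i,j\le3$, where $m_0=(1-\tau)/3+\tau/N$ and $m_1=(1-\tau)/6$.

**Step 1: three null directions at $\eta=0$.** For each $a\in\{1,2,3\}$, call the other two indices $b,c$. Put

$$\Gamma_1=r_ar_be_a(e_b-e_a)^\top,\quad \Gamma_2=r_a(r_be_a-r_ce_c)e_a^\top,\quad \Gamma_3=r_b^2e_be_b^\top-r_c^2e_ce_c^\top.$$

Their sum is $\Gamma=r_b\,re_b^\top-r_c\,e_cr^\top$. Hence $P\Gamma P=0$ and $P\Gamma\mathbf 1=0$. Also $\Gamma_1\mathbf 1=0$. Define the direction $v_a$ by

$$\dot P=\Gamma_1P+P(\Gamma_2+\Gamma_3),\qquad \dot B_y=\Gamma_3(O_{ay}\mathbf I-B_y).$$

It preserves the row sums of $P$ and $O$. Since $B_y\Gamma_1=O_{ay}\Gamma_1$ and $\Gamma_2B_y=O_{ay}\Gamma_2$,

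$$\dot A_y=\Gamma_1A_y-A_y\Gamma_1+O_{ay}P\Gamma.$$

The last term contributes nothing to (1), because it is followed there by $P$ or by $\mathbf 1$.

Let $v_a'$ be the direction with $\dot O=0$ and $\dot P=\Gamma_1P$, which is a nonzero multiple of $e_az^\top$. Then $D_k[v_a]=D_k[v_a']-D_{k-1}[v_a']$, with $D_{-1}=0$. Writing $\tilde v_a=v_a-(1-w_1)v_a'$, we obtain

$$S[v_a]=0,\qquad S^w[\tilde v_a]=\sum_{k\ge1}(w_1w_k-w_{k+1})D_k[v_a'].\tag{10}$$

The first nonzero coefficient occurs at $k=l$. It equals $1/K$ if $L\ge1$, and $1/K^2$ if $L=0$. We keep these directions fixed when $\eta$ varies.

**Step 2: the truncated score at $\eta=0$.** If $y_t\ge4$, then $p_t=e_{y_t}^\top$ regardless of the past. If $y_t\le3$, then $p_t$ is supported on $\{1,2,3\}$, and $p_tP=P_{2\cdot}+m_1u_tz^\top$ with $u_t=p_tz$. When $y_{t-1},y_t\le3$, Bayes' rule gives $u_t=f_{y_t}(u_{t-1})$, where

$$f_y(u)=z_y+\delta\,\frac{2m_1u-3m_0z_y}{m_0+m_1z_yu}+O(\delta^2)\quad\text{in }C^1[-1,1].$$

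Thus $f_y'(z_i)=\delta d_y/P_{iy}^2+O(\delta^2)$, with $d_y=m_0m_1(2+3z_y^2)>0$. Put $d_y=0$ for $y\ge4$.

Applied at time $-k$, the direction $v_a'$ moves the predictor by a multiple of $p_{-k-1}(a)z^\top$. By the chain rule, $D_k[v_a']$ contains $k$ factors $f'$, so it is $O(\delta^k)$. By (10), $\delta^{-l}S^w[\tilde v_a]$ converges uniformly to a nonzero multiple of

$$\zeta_a=1_{\{y_{-l-1}=a\}}\Bigg(\prod_{t=-l}^{-1}\frac{d_{y_t}}{P_{y_{t-1}y_t}^2}\Bigg)\frac{z_{y_0}}{P_{y_{-1}y_0}}.$$

**Step 3: the scores at $\delta=0$.** Now $y_t=s_t$, and $D_k=0$ for $k\ge2$. On the transition directions $S^w=S$. These scores span the space $\mathcal M$ of functions of $(y_{-1},y_0)$ with mean zero given $y_{-1}$.

Given $y_{-1}=j$, the outputs $y_{-2}$ and $y_0$ are independent with law $P_{j\cdot}$. We write "$f\otimes g$ in slice $j$" for $1_{\{y_{-1}=j\}}f(y_{-2})g(y_0)$. Distinct slices are orthogonal. If $f$ is centered under $P_{j\cdot}$, this variable is orthogonal to $\mathcal M$.

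Let $o_{ij}$ be the direction that moves mass from $O_{ii}$ to $O_{ij}$, and put $g_{ij}(y)=P_{iy}/P_{jy}-1$. By (1), $D_0[o_{ij}]\in\mathcal M$, and $D_1[o_{ij}]=(1+g_{ij})\otimes g_{ij}$ in slice $j$. Modulo $\mathcal M$, therefore,

$$S[o_{ij}]=g_{ij}\otimes g_{ij},\qquad S^w[o_{ij}]=w_1\,g_{ij}\otimes g_{ij}\qquad\text{in slice }j.\tag{11}$$

Here $w_1>0$ because $K+L\ge2$.

The emission part of $v_a$ is $r_b^2o_{ba}-r_c^2o_{ca}$. Call *regular* a basis of the transition directions together with all $o_{ij}$ except the three $o_{ca}$. Adding either the $v_a$ or the $\tilde v_a$ gives a basis, also for small $\delta$.

At $\eta=0$ the scores of the regular directions are linearly independent. Indeed, in a slice $a\le3$, the functions $g_{ba}$ and $g_{ia}$, $i\ge4$, are independent. In a slice $j\ge4$, the only relation is $2g_{2j}=g_{1j}+g_{3j}$, and the tensor squares are still independent. By (11), $S$ and $S^w$ map the regular directions to bases of one space $\mathcal R$.

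Put $\chi_a(y)=z_y/P_{ay}$ and $\omega_a(y)=r_y/P_{ay}$. Then $r_bg_{ba}+r_cg_{ca}=6\eta\omega_a$, and at $\eta=0$ the function $g_{ba}$ is a nonzero multiple of $\chi_a$. Factor the difference of squares $(r_bg_{ba})^{\otimes2}-(r_cg_{ca})^{\otimes2}$. It follows that $\partial_\eta S[v_a]$ at $\eta=0$ is, modulo $\mathcal M$, a nonzero multiple of

$$\omega_a\otimes\chi_a+\chi_a\otimes\omega_a\quad\text{in slice }a.$$

Let $t_a$ be the component of this variable orthogonal to $\mathcal R$. It lies in slice $a$.

Write $J$ with rows indexed by the regular directions and the $\tilde v_a$, and columns by the regular directions and the $v_a$. Divide the last three columns by $\eta$ and the last three rows by $\delta^l$. By (10) and Lemma 1(c), the entries converge as $\eta\to0$ and then $\delta\downarrow0$. A Schur complement shows that the limit (9) is a nonzero multiple of $\det(E[\zeta_{a'}t_a])_{a',a\le3}$.

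**Step 4: this determinant is nonzero.** For $i,j\le3$, put $Q_{ij}=d_j/P_{ij}$ and $\varphi_a(i)=\sum_yt_a(i,y)z_y$. Summing over paths gives

$$E[\zeta_{a'}t_a]=\frac1N\sum_{i\le3}(Q^{l-1})_{a'i}\,Q_{ia}\,\varphi_a(i).\tag{12}$$

Let $\tau\to0$. The limit $\bar Q$ of $Q$ is nonsingular, since $\det(1/\bar P_{ij})=-24$.

For $i\ge4$, the norm of $g_{ia}$ in $L^2(P_{a\cdot})$ tends to infinity. Its inner products with the other $g_{i'a}$, and with bounded functions supported on $\{1,2,3\}$, remain bounded. After normalization, these functions are therefore asymptotically orthonormal and orthogonal to all such supported functions. Their tensor squares do not affect the limit of $\varphi_a(i)$, and only the projection on $\chi_a\otimes\chi_a$ remains.

Under $\bar P_{a\cdot}$, the functions $r$ and $\chi_a$ form an orthogonal basis of the centered functions. The function $\omega_a$ is centered and has inner product $6$ with $r$. So $t_a$ tends on $\{1,2,3\}^2$ to a nonzero multiple of $r\otimes\chi_a+\chi_a\otimes r$. Since $r^\top z=0$, we get $\varphi_a(i)\to C_ar_i$ with $C_a\ne0$.

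The matrix (12) thus tends to

$$N^{-1}\bar Q^{\,l-1}\operatorname{diag}(1,-2,1)\,\bar Q\operatorname{diag}(C_1,C_2,C_3),$$

which is nonsingular. This proves (9). ∎

**Remark 3.** The condition $K+L\ge2$ is necessary in Proposition 4. For $(K,L)=(1,0)$, the score $S^w[v]$ depends on $v$ only through $\dot PO+P\dot O$. Hence $J$ is singular at every model of class (F).

## IV. A Numerical Example

In (4), take $\alpha=0.15$ and $\beta=0.145$, so that $\varrho=0.261$ and

$$P=\frac1{600}\begin{pmatrix}203&374&23\\20&200&380\\377&26&197\end{pmatrix}.$$

Formulas (6) and (7) remain valid for these values. For $K=1$, formula (7) gives:

| Lag $L$ | 0 | 1, 2 | 3, 4 | $\infty$ |
|---|---|---|---|---|
| $10^4M_{22}$ | $-93.4$ | $-3.36$ | $2.77$ | $3.22$ |

For all sufficiently small $\delta>0$, sequential EM with lag at most two converges to this model with probability zero.

The cause is a near cancellation. Moving the levels along $c_2$ changes the covariance of $y_{-k}$ and $y_0$, for odd $k$, through both of its ends. The earlier end contributes in proportion to $\alpha$, and the later end in proportion to $-\beta$. Beyond the lag, the soft counts retain only the second contribution, whose sign is opposite to that of the sum.

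## V. Conclusion

No fixed lag makes soft-count estimation locally convergent on all HMMs with positive transitions and nonsingular Fisher information. For finite outputs and positive lags, no positive definite gain removes the obstruction. A lag of order $\log(1/\lambda)$ is sufficient, and this order is necessary for sequential EM. Since an HMM is a POMDP with one action, the filter derivative in [1] cannot in general be replaced by fixed-lag counts.

We have not identified where the iterates go when they fail. For $(K,L)=(1,0)$, our counterexample requires a bound on the condition number of the gain, so it covers the adaptive gain of [5] only when such a bound is enforced.

## References

[1] H.-J. Yoon, D. Lee, N. Hovakimyan, "Hidden Markov model estimation-based Q-learning for partially observable Markov decision process," arXiv:1809.06401, 2018.

[2] F. LeGland, L. Mevel, "Recursive estimation in hidden Markov models," *Proc. IEEE CDC*, 1997.

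[3] V. Krishnamurthy, G. Yin, "Recursive algorithms for estimation of hidden Markov models and autoregressive models with Markov regime," *IEEE Trans. Inf. Theory* 48, 2002.

[4] V. B. Tadić, "Analyticity, convergence, and convergence rate of recursive maximum-likelihood estimation in hidden Markov models," *IEEE Trans. Inf. Theory* 56, 2010.

[5] U. Holst, G. Lindgren, "Recursive estimation in mixture models with Markov regime," *IEEE Trans. Inf. Theory* 37, 1991.

[6] V. Krishnamurthy, J. B. Moore, "On-line estimation of hidden Markov model parameters based on the Kullback–Leibler information measure," *IEEE Trans. Signal Process.* 41, 1993.

[7] A. Corenflos, J. Thornton, G. Deligiannidis, A. Doucet, "Differentiable particle filtering via entropy-regularized optimal transport," *Proc. ICML*, 2021.

[8] T. Rydén, "On recursive estimation for hidden Markov models," *Stochastic Process. Appl.* 66, 1997.

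[9] Y. Ephraim, N. Merhav, "Hidden Markov processes," *IEEE Trans. Inf. Theory* 48, 2002.

[10] O. Cappé, "Online EM algorithm for hidden Markov models," *J. Comput. Graph. Statist.* 20, 2011.

[11] J. Olsson, O. Cappé, R. Douc, E. Moulines, "Sequential Monte Carlo smoothing with application to parameter estimation in nonlinear state space models," *Bernoulli* 14, 2008.

[12] S. Le Corff, G. Fort, "Online expectation maximization based algorithms for inference in hidden Markov models," *Electron. J. Statist.* 7, 2013.

[13] P.-Y. Massé, Y. Ollivier, "Convergence of online adaptive and recurrent optimization algorithms," arXiv:2005.05645, 2020.

[14] C. Aicher, N. J. Foti, E. B. Fox, "Adaptively truncating backpropagation through time to control gradient bias," arXiv:1905.07473, 2019.

[15] L. Ljung, T. Söderström, I. Gustavsson, "Counterexamples to general convergence of a commonly used recursive identification method," *IEEE Trans. Autom. Control* 20, 1975.

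[16] C. Tallec, Y. Ollivier, "Unbiasing truncated backpropagation through time," arXiv:1705.08209, 2017.

[17] E. Seneta, *Non-negative Matrices and Markov Chains*, Springer, 1981.

[18] A. Benveniste, M. Métivier, P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[19] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.* 18, 1990.

[20] O. Brandière, M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?" *Ann. Inst. H. Poincaré Probab. Statist.* 32, 1996.

[21] O. Raimond, P. Tarrès, "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes," arXiv:2311.02978, 2023.

[22] A. Kelley, "The stable, center-stable, center, center-unstable, unstable manifolds," *J. Differential Equations* 3, 1967.

## Appendix

### A. Regularity of the filter

We prove Lemma 1. Work on a compact convex parameter set with nonempty interior on which $P_{ij}\ge p>0$, and put $\rho=1-p$. Let $d$ be Hilbert's projective metric.

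By Birkhoff's theorem [17], multiplication by $P$ on either side has image of diameter at most $2\log(1/p)$, and contracts $d$ by a factor at most $(1-p)/(1+p)\le\rho$. Nonnegative diagonal matrices do not increase $d$. Thus a filter started $m$ steps in the past is within $C\rho^m$ of the stationary filter.

For (b), compare the laws of $(s_{-k-1},s_{-k})$ given $y_{\le0}$ and given $y_{\le-1}$. They reweight one law by $A_{y_{-k+1}}\cdots A_{y_{-1}}u$, with $u=A_{y_0}\mathbf 1$ and $u=\mathbf 1$ respectively. Since $d(A_{y_0}\mathbf 1,\mathbf 1)\le\log(1/p)$, their density ratio differs from one by at most

$$\exp\big(\rho^{k-1}\log(1/p)\big)-1\le\rho^{k-1}/p.$$

Hence

$$|D_k[v]|\le p^{-1}\rho^{k-1}E_\theta\big[\,|\psi_{-k}[v]|\;\big|\;y_{\le-1}\big].\tag{13}$$

At $\theta^*$ we may take $p=p_*$, and Jensen's inequality gives (b).

Let $Z$ be any of $p_0$, $\log(p_{-1}A_{y_0}\mathbf 1)$, $U_0$ and $\Psi_0$. Let $Z^{(m)}$ be its version with the filter started from the uniform law at time $-m$, and put $W=\sum_{t=-m}^{K+L}(1+y_t^2)$. Then $|Z^{(m+1)}-Z^{(m)}|$ is at most $\rho^m$ times a fixed polynomial in $W$.

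The function $Z^{(m)}$ is built from ratios of products of the $A_y$. Differentiating a factor $j$ times multiplies the size of such a product by at most $C_j(1+y^2)^j$. So each $C^j$ norm of $Z^{(m)}$ is bounded by a fixed polynomial in $W$. The interpolation inequality $\|f\|_{C^j}\le C\|f\|_{C^0}^{1/2}\|f\|_{C^{2j}}^{1/2}$ now shows that

$$\|Z-Z^{(m)}\|_{C^j}\ \text{ decays geometrically in }m,\text{ in every moment.}\tag{14}$$

The same interpolation, applied to (13), gives the decay of $\|D_k\|_{C^j}$. These bounds are locally uniform in $\theta^*$. Continuity of the expectations therefore follows from their finite-memory approximations.

The difference $S-\sum_{k<m}D_k$ is the part of the derivative that passes through $p_{-m}$. It is $O(\rho^m|\nabla p_{-m}|)$, which completes (a).

In class (F), $W\le C(m+1)$, so all the bounds are uniform in the outputs. The bound on differentiated products survives zero entries of $O$. Indeed, each $B_y$ is preceded by $P$ and followed by $P$ or $\mathbf 1$, so replacing $B_y$ by $\mathbf I$ changes the product by a bounded factor when column $y$ of $O$ is bounded away from zero. This proves (c). ∎

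### B. Convergence and non-convergence of the iterates

We complete the proof of Proposition 2. The decomposition below is the Poisson-equation method [18]. The non-convergence argument follows the strategy of [19], [20]; see also the corrections in [21]. We give it in full because our noise is dependent and unbounded.

*1) Preliminaries.* Write $x=(\theta,R)$ and $x^*=(\theta^*,R^*)$, and let $\mathcal B$ be a small closed ball about $x^*$. Put

$$H_n(x)=\big(G(x)U_n(\theta),\ \Psi_n(\theta)-R\big),\qquad F=EH_0.$$

Then $F$ is smooth, $F(x^*)=0$, and

$$\Lambda:=\nabla F(x^*)=\begin{pmatrix}-G^*J&0\\ *&-\mathbf I\end{pmatrix}.$$

Let $\mathcal G_n=\sigma(s_t,y_t:t\le nK+L)$, so that $x_n$ is $\mathcal G_n$-measurable. Define

$$V_n=\sum_{j\ge0}E[H_{n+j}-F\mid\mathcal G_n],\qquad \xi_n=H_n-F-V_n+V_{n+1}.$$

The series converges in $C^1(\mathcal B)$ in every moment. To see this, use (14) to replace $H_{n+j}$ by its version with memory $\lfloor j/2\rfloor$, and then use the geometric mixing of $s_t$. The $\xi_n$ are stationary and $\mathcal G_{n+1}$-measurable, and $E[\xi_n\mid\mathcal G_n]=0$.

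Let $W_n$ be the sum of $1+y_t^2$ over window $n$. Let $Y_n$ be the sum of $W_n$ and the $C^1$ norms of $H_n$, $V_n$ and $V_{n+1}$. Since $Y_n$ has all moments, $\sum_n\Pr(Y_n>n^\iota)<\infty$ for every $\iota>0$.

If $\theta$ and $\theta_{n_1},\dots,\theta_n$ are near $\theta^*$, contraction of the filter gives

$$|\hat p_n-p_{nK}(\theta)|\le C\rho^{n-n_1}+C\sum_{j=n_1}^{n-1}\rho^{n-j}|\theta_j-\theta|W_j.\tag{15}$$

Suppose that, from a large time $n_1$ up to time $n$, the iterates stay in a smaller ball and $Y_j\le j^\iota$. Their steps are then at most $C\epsilon_jj^{C\iota}$, so the safeguard is inactive for small $\iota$.

Put $\tilde x_n=x_n+\epsilon_nV_n(x_n)$. Use (15) with $\theta=\theta_n$, together with $|\epsilon_{n+1}-\epsilon_n|\le C\epsilon_n^2$. For $\iota$ small enough, this gives

$$\tilde x_{n+1}=\tilde x_n+\epsilon_n\big(F(\tilde x_n)+\xi_n(x_n)+e_n\big),\qquad |e_n|\le\epsilon_n^{-1/4}(\epsilon_n+\rho^{n-n_1}).\tag{16}$$

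*2) The stable case.* Choose an inner product and $\gamma>0$ such that $\|\mathbf I+\epsilon_n\Lambda\|\le1-\gamma\epsilon_n$ for large $n$. Set $M_{n_0}=0$ and

$$M_{n+1}=(\mathbf I+\epsilon_n\Lambda)M_n+\epsilon_n\xi_n(x_n)1_{\{x_n\in\mathcal B\}}.$$

For each $m\ge2$, Burkholder's inequality gives

$$\|M_n\|_m^2\le C_m\sum_{k=n_0}^{n-1}\epsilon_k^2\prod_{j=k+1}^{n-1}(1-\gamma\epsilon_j)^2\le C_m'n^{-4\nu'},$$

where $\nu'>0$ does not depend on $m$ or $n_0$. With probability tending to one as $n_0\to\infty$, we therefore have $|M_n|\le n^{-\nu'}$ and $Y_n\le n^\iota$ for all $n\ge n_0$.

On this event, while the iterates stay near $x^*$, the difference $u_n=\tilde x_n-x^*-M_n$ satisfies

$$|u_{n+1}|\le(1-\gamma\epsilon_n)|u_n|+C\epsilon_n\big(|u_n|^2+|M_n|^2+|e_n|\big).$$

The geometric part of $e_n$ contributes at most $C\epsilon_{n_0}^{3/4}$ in total. If $|x_{n_0}-x^*|$ is small and $n_0$ is large, induction keeps the iterates near $x^*$, and the inequality then gives $u_n\to0$. This is local convergence.

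The same decomposition applies, with $\Lambda=-1$ and no quadratic term, to a running average $\bar Z_{n+1}=\bar Z_n+\epsilon_n(Z_n-\bar Z_n)$. If $Z_n$ is stationary, has all moments and has finite-memory approximations as in (14), it gives $\bar Z_n\to EZ_0$ almost surely.

*3) The unstable case.* Let $\mathcal E=\{\theta_n\to\theta^*\}$. On $\mathcal E$, inequality (15) gives

$$|\hat\Psi_n-\Psi_n(\theta^*)|=o(1)Z_n,\qquad Z_n=W_n^C\sum_{j\le n}\rho^{n-j}W_j.$$

The running averages of $Z_n$ and of $\Psi_n(\theta^*)$ converge to their means. Hence $x_n\to x^*$ almost surely on $\mathcal E$, and (16) eventually holds there.

By the center-stable manifold theorem [22], $F$ has a locally invariant $C^3$ manifold through $x^*$. It is tangent to the spectral subspace of $\Lambda$ for the eigenvalues with nonpositive real part. Let $\phi(x)$ be the displacement from this manifold along the unstable subspace, so that $\nabla\phi(x^*)$ is the unstable spectral projection.

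Since $\nabla\phi\,F$ vanishes where $\phi$ does, we can write $\nabla\phi(x)F(x)=\Lambda_+(x)\phi(x)$. Here $\Lambda_+$ is continuous, and $\Lambda_+(x^*)$ is the unstable part of $\Lambda$. Choose an inner product and shrink $\mathcal B$ so that $\langle\Lambda_+(x)u,u\rangle\ge\gamma|u|^2$ on $\mathcal B$, for some $\gamma>0$.

Put $\phi_n=\phi(\tilde x_n)$, $\Lambda_n=\Lambda_+(\tilde x_n)$ and $\mu_n=\nabla\phi(\tilde x_n)\xi_n(x_n)$. In these definitions, replace both $x_n$ and $\tilde x_n$ by $x^*$ unless both lie in $\mathcal B$. By (16) and Taylor's formula, on $\mathcal E$,

$$\phi_{n+1}=(\mathbf I+\epsilon_n\Lambda_n)\phi_n+\epsilon_n\mu_n+o(\epsilon_n^{3/2}).\tag{17}$$

Define

$$\Phi_{n,k}=(\mathbf I+\epsilon_n\Lambda_n)^{-1}\cdots(\mathbf I+\epsilon_k\Lambda_k)^{-1},\qquad T_n=\epsilon_n^{-1/2}\sum_{k\ge n}\epsilon_k\Phi_{n,k}\mu_k.$$

The matrix $\Phi_{n,k}$ is $\mathcal G_k$-measurable and has norm at most $\prod_{j=n}^k(1+\gamma\epsilon_j)^{-1}$. These bounds, weighted by $\epsilon_k$, sum to at most $1/\gamma$. Hence $E[T_n\mid\mathcal G_n]=0$, and Burkholder's inequality gives $\sup_nE|T_n|^4<\infty$. Solving (17) backward from infinity gives

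$$T_n+\phi_n/\sqrt{\epsilon_n}\to0\quad\text{on }\mathcal E.$$

Choose $\mathcal E_n\in\mathcal G_n$ with $\Pr(\mathcal E_n\triangle\mathcal E)\to0$, and let $f(u)=u/(1+|u|)$. By uniform integrability,

$$0=E\big[1_{\mathcal E_n}\langle f(-\phi_n/\sqrt{\epsilon_n}),T_n\rangle\big]=E\Big[1_{\mathcal E_n}\frac{|T_n|^2}{1+|T_n|}\Big]+o(1).$$

The fourth-moment bound then gives $E[1_{\mathcal E_n}|T_n|^2]\to0$.

On the other hand, let $m_n=\lceil1/\epsilon_n\rceil$. For $n\le k<n+m_n$ we have $\epsilon_k\ge c\epsilon_n$ and $\|\Phi_{n,k}^{-1}\|\le C$. Orthogonality of the martingale differences gives

$$E[1_{\mathcal E_n}|T_n|^2]\ge c\,E\Big[1_{\mathcal E_n}\frac1{m_n}\sum_{k=n}^{n+m_n-1}|\mu_k|^2\Big]\longrightarrow c\Pr(\mathcal E)\,E|\mu_0^*|^2,$$

where $\mu_k^*=\nabla\phi(x^*)\xi_k(x^*)$. The limit follows from the mean ergodic theorem, uniform integrability, and the bound $|\mu_k-\mu_k^*|=o(1)Y_k$ on $\mathcal E$. So $\Pr(\mathcal E)=0$ unless $\mu_0^*=0$ almost surely.

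Suppose that $\mu_0^*=0$ almost surely. Let $\ell$ be a left eigenvector of $G^*J$ whose eigenvalue has negative real part. Then $(\ell,0)$ is an unstable left eigenvector of $\Lambda$, so $(\ell,0)\xi_n(x^*)=0$. Consequently the sums $\sum_{n=0}^{m-1}\ell G^*U_n(\theta^*)$ telescope and are bounded in mean square.

By (3), their covariance with $\sum_{t=1}^{mK+L}S_t$ is $m\,\ell G^*J$, where $\ell G^*J\ne0$. The latter sum has norm $O(\sqrt m)$, which contradicts the Cauchy–Schwarz inequality for large $m$. Therefore $\Pr(\mathcal E)=0$. ∎
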